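# Limits to the improvement of a linear programming heuristic for unrelated parallel machines

Claude

*Autonomous unpublished manuscript*

A set of $n$ jobs is to be assigned to $m$ unrelated parallel machines so that the last job finishes as early as possible. The heuristic of Potts solves a linear program and enumerates the assignments of the jobs that remain fractional. Two improvements were left open: reapplying the heuristic with fractional jobs fixed, and replacing the enumeration by a polynomial method.

For $m=2$, reapplication to depth $d$ is shown to have a worst-case performance ratio of exactly $(1+\sqrt{1+4/(d+1)})/2$. No number of applications gives a smaller ratio if each alters at most $d$ jobs. For $m\ge3$, the ratio is exactly $1+1/N$ whenever $m(N-1)\le d<(m-2)N$ for an integer $N$, and the depth needed for a ratio of $1+\varepsilon$ lies between $(m-1)(1/\varepsilon-2)$ and $m/\varepsilon$. When $m$ is part of the input, no polynomial replacement for the enumeration has a ratio below $5/2$ unless P = NP. Under the Almost-Exponential Time Hypothesis, the best such ratio is exactly 3.

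## 1. Introduction

We are given jobs $1,\dots,n$ and machines $1,\dots,m$, where job $j$ takes time $p_{ij}>0$ on machine $i$. A *schedule* assigns every job to one machine, and the *load* of a machine is the total time of its jobs. The largest load is the maximum completion time, whose minimum value is denoted by $C^*_{\max}$. If a heuristic H achieves the value $C^{\rm H}_{\max}$, its *worst-case performance ratio* is the supremum of $C^{\rm H}_{\max}/C^*_{\max}$ over all instances.

Potts [9] introduces heuristic LPE, which solves a linear programming relaxation, keeps the integral assignments and places the remaining jobs by enumeration. Its ratio is 2 for $m\ge3$ and $(1+\sqrt5)/2$ for $m=2$. For two machines he obtains $3/2$ through a second application, in which the fractional job is forced onto its faster machine. He suggests a third application for the other machine, and further applications in which more jobs are altered, but leaves their analysis open. He also asks for a good polynomial substitute for the enumeration.

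Later work mostly changes the relaxation or uses other techniques. Lenstra, Shmoys and Tardos [8] delete the assignments that exceed a trial value and obtain a ratio of 2 in polynomial time. Shchepin and Vakhania [10] reduce this to $2-1/m$. A polynomial algorithm with a ratio below $3/2$ would imply P = NP [8]. Azar, Panigrahi and Vardi [1] exclude every constant ratio below 2 under the Almost-Exponential Time Hypothesis (Almost-ETH). This hypothesis states that 3-SAT on $\nu$ variables cannot be solved in time $2^{O(\nu^{1-c})}$ for any $c>0$. For fixed $m$, approximation schemes are given by Horowitz and Sahni [5] and, in linear time, by Jansen and Porkolab [6].

The closest work on reapplication is that of Encz, Mastrolilli and Vercesi [2]. They show that best-first branching on the relaxation of [8] reaches a ratio of $1+\varepsilon$ within $m^{\lfloor m^2/\varepsilon\rfloor}$ nodes. Our purpose is to find the limits of Potts's method, rather than to compete with the running times of approximation schemes. To our knowledge, no exact ratio was known for any of the further modifications that he suggests.

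Section 2 defines reapplication to depth $d$ and gives upper and lower bounds for $m\ge3$. It also determines the cost of giving up the enumeration. Section 3 contains our main result, the exact ratio for two machines at every depth. In particular, the suggested third application lowers the ratio from $3/2$ to $(1+\sqrt3)/2$. Section 4 lists the questions that remain.

## 2. The reapplication heuristic

A *fixing* $F$ assigns some of the jobs to machines. The other jobs are *free*. The relaxation LP($F$) is

$$
\begin{aligned}
\text{minimize}\quad & C,\\
\text{subject to}\quad & \textstyle\sum_j p_{ij}x_{ij}\le C && (i=1,\dots,m),\\
& \textstyle\sum_i x_{ij}=1 && (j=1,\dots,n),\\
& x_{ij}=1 && \text{if $F$ assigns job $j$ to machine $i$},\\
& x_{ij}\ge0 && \text{for all } i,j.
\end{aligned}
$$

Its value is a lower bound for every schedule that agrees with $F$. A job is *fractional* if it is shared between machines. The count of basic variables in [9], applied to the free jobs, shows that an optimal basic solution has at most $m-1$ fractional jobs. The other jobs form the *partial schedule*. Procedure LPE($F$) computes such a solution and returns the best completion of its partial schedule.

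Heuristic $\mathrm{LPE}_d$ applies this procedure to a tree of fixings. The empty fixing has depth 0. If a fixing of depth $t<d$ yields fractional jobs, then each assignment of these jobs extends it to a fixing of depth $t+1$. The best schedule found is selected. Thus $\mathrm{LPE}_0$ is LPE, and the time is polynomial for fixed $m$ and $d$.

Let $\varrho(m,d)$ be the worst-case performance ratio of $\mathrm{LPE}_d$. We write

$$
\varphi_N=\frac{1+\sqrt{1+4/N}}{2},\qquad\text{so that}\qquad N\varphi_N(\varphi_N-1)=1 .
$$

The upper bound below uses a familiar counting of long jobs (compare [2, 8]). The lower bound develops the examples of [9], in which the relaxation displaces a long job to make room for shorter ones.

**Theorem 1.** *For $m\ge3$ and $d\ge0$, whichever optimal basic solutions are used,*

$$
\max\left\{1+\frac1{\lceil (d+1)/(m-2)\rceil},\ \varphi_{\lceil (d+1)/(m-1)\rceil}\right\}\le\varrho(m,d)\le1+\frac1{\lceil (d+1)/m\rceil}.
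$$

*The lower bound also holds for the heuristic that applies* LPE($F$) *to every fixing of at most $d$ jobs.*

**Proof.** Let $\sigma$ be an optimal schedule. By always assigning the fractional jobs as $\sigma$ does, we obtain fixings $F_0,\dots,F_d$ in the tree. (If some stage has no fractional job, it yields an optimal schedule.) Their sets $J_0,\dots,J_d$ of fractional jobs are disjoint.

Let $E_t$ be the largest load that the jobs of $J_t$ place on one machine in $\sigma$. The partial schedule for $F_t$ has loads at most $C^*_{\max}$, so LPE($F_t$) has value at most $C^*_{\max}+E_t$. At least $\lceil(d+1)/m\rceil$ of the maxima $E_t$ are attained on the same machine, and these have a sum of at most $C^*_{\max}$. The upper bound follows.

For the lower bound, take $k\in\{1,2\}$ *auxiliary* machines and $v=m-k$ *main* machines, and let $N=\lceil(d+1)/v\rceil$. Put

$$
\rho=\varphi_N,\quad B=\rho N\quad\text{if }k=1;\qquad\qquad \rho=1+1/N,\quad B=2N\quad\text{if }k=2 .
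$$

In both cases $N+kN/B=\rho N\le B\le2N$. Let $\gamma>0$ be small and let $b=B+3\gamma$. There are two kinds of jobs.

- Each main machine is the *home* of $N$ *long* jobs. A long job $u$ takes time 1 at home, $2N$ on the other main machines and $b_u$ on an auxiliary machine. The $b_u$ are distinct numbers in $(b-\gamma/2,\,b)$.
- The *short* jobs each take time $\mu$ on a main machine and $b\mu$ on an auxiliary machine. Their total time on a main machine is $v\gamma+k(N+\gamma)/b$. They are so numerous that any $m(d+1)$ of them take less than $\gamma/2$ on any machine.

With the long jobs at home, the short jobs can be shared fractionally so that every load is $N+\gamma$. Rounding gives $C^*_{\max}\le N+2\gamma$. Any schedule with a long job away from home has value at least $\rho N$.

Consider a fixing $F$ of at most $d$ long jobs, all at home, and at most $md$ short jobs. The value $C$ of LP($F$) satisfies

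$$
N+\gamma/2<C\le N+\gamma. \tag{1}
$$

The right inequality holds because the sharing just described can be made to agree with $F$. For the left inequality, add the load constraints with weight 1 on main machines and $1/b$ on auxiliary machines. A short job contributes $\mu$, and a long job contributes at least $b_u/b>1-\gamma/(2N)$. Hence

$$
(v+k/b)\,C>v(N+\gamma/2)+k(N+\gamma)/b .
$$

Now take any optimal basic solution. By complementary slackness there are prices $y_i\ge0$, not all zero, with two properties. A machine with a positive price has load $C$, and a free job $j$ uses only machines that minimize $y_ip_{ij}$. By (1), a machine with a positive price carries part of a free job. Therefore all prices are positive and all loads equal $C$.

A main machine whose price is highest among the main machines carries no long job from another home. By (1) it carries part of a free short job, so its price is also lowest among the main machines. We may thus take all main prices to be 1. No long job then uses a main machine other than its home.

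Since $vN>d$, some long job is free. Let $u$ be the free long job with the smallest $b_u$. As $b_u>kC$, part of $u$ is at home, which gives $y_ib_u\ge1$ for each auxiliary machine $i$. It follows that no other free job uses an auxiliary machine. Thus all other long jobs are wholly at home, and each auxiliary machine spends more than $C-\gamma/2>N$ on $u$.

The fraction of $u$ that is away from home therefore exceeds $kN/b$. By (1), the short jobs at its home take more than $kN/b+\gamma/2$. At most $m-1$ of them are fractional, so more than $kN/b$ remains in the partial schedule. Wherever $u$ is placed, LPE($F$) has value at least

$$
\min\{\rho N,\ N+kN/b\}. \tag{2}
$$

Only one long job is fractional for such an $F$. By induction, a fixing of depth $t\le d$ in the tree either places a long job away from home, or contains at most $t$ long and $mt$ short jobs. Hence (2) holds throughout the tree, and also for every fixing of at most $d$ jobs. As $\gamma\to0$, the resulting lower bound on the ratio tends to $\rho$. □

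The bounds coincide, giving $\varrho(m,d)=1+1/N$, whenever $m(N-1)\le d<(m-2)N$. For example, the ratio is still 2 for $d\le m-3$, and it is $3/2$ for $m\le d\le 2m-5$. Also, $\varphi_N\le1+\varepsilon$ requires $N>1/\varepsilon-1$. The least depth that guarantees $1+\varepsilon$ consequently lies between $(m-1)(1/\varepsilon-2)$ and $m/\varepsilon$.

We turn to the replacement of the enumeration, with $m$ now part of the input. A *completion heuristic* is a deterministic polynomial algorithm that finds an optimal basic solution of LP($\emptyset$) and extends its partial schedule. It may use all the data in both steps.

Potts [9] observes that scheduling the fractional jobs with an algorithm of ratio $\alpha$ gives a ratio of at most $1+\alpha$. The algorithm of [8] therefore gives 3. We prove a converse.

**Theorem 2.** *Let $1\le\alpha<2$. If a completion heuristic has ratio at most $1+\alpha$, then for every $\varepsilon>0$ the scheduling problem has a polynomial algorithm with ratio at most $\alpha+\varepsilon$. Hence no completion heuristic has a ratio below $5/2$ unless* P = NP, *and none has a ratio below 3 under Almost-ETH.*

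**Proof.** Let $I$ be an instance and let $\eta>0$ be a small rational constant. The optimum of $I$ lies between $D/m$ and $D$, where $D=\sum_j\min_ip_{ij}$. We try $O(\eta^{-1}\log m)$ scalings and keep the best schedule obtained. We may therefore assume that the optimum lies between $1/(1+\eta)$ and 1.

Put $m'=m+3n+1$, $\ell=\lceil m'/\eta\rceil$ and $M=4m'm\ell/\eta$. Extend $I$ to an instance $I'$ with $m'$ machines as follows.

- For each original job, add three machines on which it takes time 3.
- Add a machine 0, and a job 0 that takes time 1 on it.
- For each original machine $i$, add $\ell$ *filler* jobs, each taking time $1/\ell$ on machine $i$ and $\eta/(m\ell)$ on machine 0.

All unspecified times equal $M$. Placing the new jobs on machine 0 shows that the optimum of $I'$ is at most $1+\eta$. The relaxation has value at most 1, since the fillers can go to their original machines while each original job is divided equally among its three new machines.

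In an optimal solution of the relaxation, at most a fraction $m'/M$ of any job is on machines where it takes time $M$. Job 0 thus leaves at most $m'/M$ units of time on machine 0, which is enough for only a quarter of a filler. So at least half of each filler is on its original machine. Fewer than $m'$ jobs are fractional in a basic solution. The partial schedule therefore places a filler load of at least $1-\eta$ on every original machine.

The completed schedule has value at most $(1+\alpha)(1+\eta)$, which is below 3 for small $\eta$. It must put all original jobs on original machines. These jobs form a schedule for $I$ of value at most

$$
(1+\alpha)(1+\eta)-(1-\eta)\le\alpha+4\eta .
$$

Its ratio is at most $(\alpha+4\eta)(1+\eta)$, which proves the first assertion. The others follow from the results of [8] and [1] quoted in Section 1. □

## 3. Analysis of heuristic $\mathrm{LPE}_d$ for $m=2$

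Write $a_j=p_{1j}$ and $b_j=p_{2j}$. Number the jobs so that $a_1/b_1\le\dots\le a_n/b_n$, resolving ties once and for all by the original numbering. For a set $S$ of jobs, $a(S)$ and $b(S)$ denote sums over $S$. The load of machine $i$ in a schedule $\sigma$ is $L_i(\sigma)$.

As in [9], the relaxation is solved by the method of Gonzalez, Lawler and Sahni [3]. An initial segment of the free jobs goes to machine 1 and the rest go to machine 2. At most one job, at the boundary, is shared in order to equalize the loads. If the fixed jobs make equality impossible, all free jobs go to the less loaded machine.

When there is a fractional job, LPE($F$) compares the schedule $P$ that puts it on machine 2 with the schedule $Q$ that puts it on machine 1. Each application takes $O(n)$ time by the median search of [9], and $\mathrm{LPE}_d$ makes at most $2^{d+1}-1$ applications. Heuristic $\mathrm{LPE}_1$ is the three-schedule method suggested in [9].

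**Lemma 1.** *Suppose that some schedule agreeing with $F$ has value at most $T$, but* LPE($F$) *has value greater than $T$. Then there is a fractional job, and the following hold.*

(i) *$L_2(P)>T$ and $L_1(Q)>T$.*

(ii) *If $(u_1,u_2)$ is a convex combination of load pairs of schedules agreeing with $F$, and $u_1,u_2\le T$, then $L_1(P)<u_1$ and $L_2(Q)<u_2$.*

**Proof.** The solution of LP($F$) has value at most $T$, so it must have a fractional job $z$. Also $L_1(P)\le T$ and $L_2(Q)\le T$, which gives (i).

In both $P$ and $Q$, each free job makes its least possible contribution to $b_zL_1+a_zL_2$. This expression is therefore at most $b_zu_1+a_zu_2$ for both schedules. Now (ii) follows from (i). □

The proof of the main result follows two paths in the tree. The path that agrees with an optimal schedule identifies $d+1$ jobs that account for nearly all of the work. We exchange two of these jobs, and show that the path agreeing with the new schedule must succeed.

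**Theorem 3.** *For every $d\ge0$,*

$$
\varrho(2,d)=\varphi_{d+1}=\frac{1+\sqrt{1+4/(d+1)}}{2}.
$$

*No smaller ratio is achieved by selecting the best of any number of applications of* LPE, *if in each application at most $d$ jobs are fixed or given different processing times.*

**Proof.** Put $N=d+1$ and $\delta=\varphi_N-1$, so that

$$
1-N\delta=N\delta^2<\delta. \tag{3}
$$

Let $\sigma$ be an optimal schedule, of value 1. Suppose, for a contradiction, that every application in $\mathrm{LPE}_d$ has value greater than $T=1+\delta$. We call a machine *overloaded* if its load exceeds $T$.

*The first path.* By Lemma 1, the tree contains a path $F_0,\dots,F_d$ of fixings that agree with $\sigma$, each having a fractional job. Let $P_t$ and $Q_t$ be the two schedules compared for $F_t$. Let $K$ be the set of these $N$ distinct fractional jobs, let $k$ be the one for $F_d$, and let $Z$ be the set of jobs outside $K$.

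We change the unit of time on each machine, leaving the tree and its schedules as they are. Multiply the times on machine 1 by $c_1=b_k/(a_k+b_k)$ and those on machine 2 by $c_2=a_k/(a_k+b_k)$. All times and loads are measured in these units from now on.

Then $c_1+c_2=1$ and $L_i(\sigma)\le c_i$. Machine $i$ is overloaded when its load exceeds $T_i=(1+\delta)c_i$, and the conclusions of Lemma 1 hold with $T_i$ in place of $T$ on machine $i$. Moreover, $a_j\le b_j$ for $j\le k$, and $b_j\le a_j$ for $j\ge k$.

The schedules $P_d$ and $Q_d$ both minimize $L_1+L_2$ among those agreeing with $F_d$. Write this minimum as $1-s$. Comparison with $\sigma$ gives $s\ge0$. Put $g=\delta+s$.

By Lemma 1(i), the points $(T_1-g,\,T_2)$ and $(T_1,\,T_2-g)$ lie on the segment joining the load pairs of $P_d$ and $Q_d$. These two schedules agree with every $F_t$. Lemma 1 thus gives

$$
L_1(P_t)<T_1-g,\quad L_1(Q_t)>T_1,\quad L_2(Q_t)<T_2-g,\quad L_2(P_t)>T_2 .
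$$

Since $P_t$ and $Q_t$ differ only in the fractional job,

$$
a_j>g\quad\text{and}\quad b_j>g\qquad(j\in K). \tag{4}
$$

Let $p^*_j$ be the time of job $j$ in $\sigma$. Define positive numbers

$$
w_j=p^*_j-g\quad(j\in K),\qquad\qquad w_j=\min\{a_j,b_j\}\quad(j\in Z),
$$

and write $w(S)$ for their sum over $S$. The total load of $P_d$ is $Ng+w(K)+w(Z)=1-s$. By (3),

$$
w(K)+w(Z)+(N+1)s=N\delta^2. \tag{5}
$$

The total load of $\sigma$ is at most 1, so

$$
\sum_{j\in Z}(p^*_j-w_j)\le s, \tag{6}
$$

where every term is non-negative.

Let $K_i$ and $Z_i$ be the parts of $K$ and $Z$ that $\sigma$ puts on machine $i$, and let $n_i=|K_i|$. By (4), $c_i\ge n_i\delta$. Interchanging the machines and reversing the job order if necessary, we assume that $k\in K_1$.

On machine 1, schedule $Q_d$ has $K_1$ and the jobs of $Z$ that precede $k$. This machine is overloaded. The jobs of $Z_2$ that precede $k$ therefore take more than $\delta c_1$ on it, and so $w(Z_2)>\delta c_1\ge n_1\delta^2$. Substitution in (5) gives

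$$
w(K)+w(Z_1)+(N+1)s<n_2\delta^2\le\delta c_2. \tag{7}
$$

In particular, $n_2\ge1$. We shall use the following consequence three times.

> (A) Suppose that a schedule puts at most $n_2$ jobs of $K$ on machine 2, and that every job of $K_1\cup Z_1$ which it puts there satisfies $b_j\le a_j$. Then it does not overload machine 2.

Indeed, its load on machine 2 is at most

$$
n_2g+w(K)+b(Z_2)+w(Z_1)=L_2(\sigma)+w(K_1\cup Z_1),
$$

which is less than $T_2$ by (7).

*The exchange.* Let $h$ be the highest numbered job in $K$, so that $h\ge k$. Consider the fixing $F_t$ for which $h$ is fractional. On machine 2, schedule $P_t$ has only fixed jobs of $K_2$, job $h$, and jobs of $Z$ that follow $h$. If $h$ belonged to $K_2$, then (A) would contradict Lemma 1(i). Thus $h\in K_1$.

Choose $f\in K_2$ with $w_f$ as small as possible. By (7), $w_f=(1-\theta)\delta^2$ for some $\theta$ with $0<\theta<1$. Let $\tau$ be obtained from $\sigma$ by exchanging $f$ and $h$. From $f<h$ and (4) we get $a_f\le a_hb_f/b_h\le a_h(g+w_f)/g$. Hence

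$$
a_f-a_h\le a_hw_f/g\le(1-\theta)\delta c_1 .
$$

As $c_1\ge\delta$, it follows that

$$
L_1(\tau)\le T_1-\theta\delta^2. \tag{8}
$$

By (A), $\tau$ does not overload machine 2 either. Furthermore, $b_h\le a_h=g+w_h$ and $b_f>g$, so $L_2(\tau)\le L_2(\sigma)+w_h$. By (6), $L_2(\sigma)\le n_2g+w(K_2)+w(Z_2)+s$. Using (5) and (3), we obtain

$$
L_2(\tau)\le c_2+w_h\qquad\text{and}\qquad L_2(\tau)\le n_2g+N\delta^2<(n_2+1)g. \tag{9}
$$

*The second path.* Let $F$ be a fixing in the tree that agrees with $\tau$ and fixes only jobs of $K\setminus\{h\}$. By Lemma 1 it has a fractional job $z$, with associated schedules $P$ and $Q$. We claim that $z\in K\setminus\{h\}$.

The claim gives the required contradiction. Following $\tau$ from the root, we reach at depth $d$ a fixing of all $d$ jobs of $K\setminus\{h\}$. Its fractional job is free, so it cannot belong to that set.

Suppose then that $z=h$ or $z\in Z$. In either case $P$ has at most $n_2$ jobs of $K$ on machine 2. If $z=h$, these jobs are $h$ and some fixed jobs, all of which $\tau$ puts on machine 2. If $z\in Z$, then $P$ and $Q$ agree on $K$, and $L_2(Q)<L_2(\tau)$ by Lemma 1(ii). The bound then follows from (4) and (9).

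The fixed jobs on machine 2 belong to $K_2$. If $z\ge k$, then (A) applies to $P$, contrary to Lemma 1(i). We are left with $z\in Z$ and $z<k$. Put $r=a_z/b_z\le1$.

Let $U$ consist of the jobs of $K$ that are on machine 2 in $\tau$ and on machine 1 in $P$. Let $V$ consist of the jobs of $K$ that move in the opposite direction. The preceding count gives $|V|\le|U|$. The jobs of $U$ precede $z$, so $U\subseteq K_2$ and

$$
b_u\ge a_u/r>g/r\qquad(u\in U). \tag{10}
$$

Also $V\subseteq(K_1\setminus\{h\})\cup\{f\}$, and the jobs of $V$ follow $z$. Every job $j\ge z$ satisfies $b_j\le\min\{a_j,b_j\}/r$.

Pair each $v\in V$ with a different $u\in U$. If $v\ne f$, then $b_v\le(g+w_v)/r$, so $b_v-b_u\le w_v/r$. If $v=f$, then $b_v\le b_u$ by the choice of $f$. In addition, a job $j\in Z_1$ that is on machine 2 in $P$ takes time at most $w_j/r$ there. Together with (9), these bounds give

$$
L_2(P)\le L_2(\tau)+\frac{w(K_1\setminus\{h\})+w(Z_1)}{r}\le c_2+\frac{w(K_1\cup Z_1)}{r}.
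$$

Since $P$ overloads machine 2, we have $w(K_1\cup Z_1)>r\delta c_2\ge rn_2\delta^2$. Subtracting this from (7) yields

$$
w(K_2)+(N+1)s<(1-r)n_2\delta^2. \tag{11}
$$

If $U$ contains a job $u$, then (10) and $n_2\delta<1$ give

$$
w_u>(1/r-1)g\ge(1-r)\delta\ge(1-r)n_2\delta^2,
$$

which contradicts (11).

If $U$ is empty, then so is $V$, and $Q$ agrees with $\tau$ on $K$. Let $Y$ be the set of jobs of $Z_2$ that $Q$ puts on machine 1. This machine is overloaded, so (8) gives $a(Y)>\theta\delta^2$. Each $j\in Y$ satisfies $j\le z$, and therefore

$$
p^*_j-w_j=b_j-a_j\ge(1/r-1)a_j .
$$

By (6), $s\ge(1-r)\theta\delta^2$. The choice of $f$ gives $w(K_2)\ge n_2(1-\theta)\delta^2$. Hence

$$
w(K_2)+(N+1)s\ge n_2\delta^2\bigl((1-\theta)+(1-r)\theta\bigr)\ge(1-r)n_2\delta^2,
$$

which again contradicts (11). This proves the claim, and with it $\varrho(2,d)\le\varphi_N$.

*The example.* We return to ordinary units. Take $N$ long jobs with times $(1/N,\ 1+\delta)$ and $\ell>d$ short jobs with times $(\delta/(\ell+1),\ 1/\ell)$. Putting the long jobs on machine 1 and the short jobs on machine 2 shows that $C^*_{\max}\le1$. The ratio $a_j/b_j$ equals $\delta$ for a long job and is smaller for a short job.

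Fix or alter any set of at most $d$ jobs, apply LPE, and evaluate the resulting schedule with the true times. If a long job is on machine 2, the value is at least $1+\delta$. Otherwise all long jobs are on machine 1, including one that was neither fixed nor altered. Every untouched short job precedes this job in the ratio order, and so is also on machine 1. The value is then at least

$$
1+\delta\,\frac{\ell-d}{\ell+1},
$$

which tends to $\varphi_N$ as $\ell\to\infty$. This proves the second assertion and the equality in the first. □

For $d=0,1,2,3$, the ratios are approximately $1.618$, $1.366$, $1.264$ and $1.207$. The first is Potts's result. The least depth that guarantees $1+\varepsilon$ is exactly $\lceil 1/(\varepsilon+\varepsilon^2)\rceil-1$.

Potts's bound of $3/2$ uses only one of the two branches at the root. One might therefore hope that a small part of the tree always suffices. Define a *plan* to be a non-empty finite set of words over $\{1,2\}$, closed under taking prefixes and chosen independently of the data. The word $i_1\dots i_t$ calls for the application in which the successive fractional jobs have been fixed to machines $i_1,\dots,i_t$. It is ignored if an earlier stage has no fractional job.

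The next example has an odd number of nearly equal jobs, a device used by Jeroslow [7] with equal coefficients.

**Theorem 4.** *For $m=2$, every plan with $q$ words has a worst-case performance ratio of at least $1+1/(32\ln(2q)+8)$, even on identical machines.*

**Proof.** Let $\ell=\lfloor8\ln(2q)\rfloor+1$ and $n=2\ell+1$. Choose a set $S$ of $\ell$ jobs. On either machine, the jobs of $S$ take time $1+1/\ell$ and the others take time 1. Then $C^*_{\max}=\ell+1$. Any $\ell$ jobs take at most this time, and any $\ell+1$ jobs take at least this time.

Suppose that a fixing has at most $\ell$ jobs on each machine. Exactly one free job has the following property: sending the earlier free jobs to machine 1 and the later ones to machine 2 leaves $\ell$ jobs on each machine. This job does not depend on $S$. It is the fractional job if there is one, and the application returns one of the two schedules obtained by placing it. If instead $\ell+1$ jobs are fixed on one machine, all free jobs go to the other and none is fractional.

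By induction on the length of a word, all schedules generated by the plan belong to a list of at most $2q$ schedules that is independent of $S$. Each schedule in the list puts a set $A$ of $\ell+1$ jobs on one machine, and has value $\ell+1+|A\cap S|/\ell$.

Choose $S$ uniformly at random. The mean of $|A\cap S|$ exceeds $\ell/2$. By Hoeffding's inequality for sampling without replacement [4], the probability of falling $\lambda\ell$ or more below the mean is at most $\exp(-2\lambda^2\ell)$. Thus

$$
\Pr\bigl(|A\cap S|\le\ell/4\bigr)\le\exp(-\ell/8)<1/(2q).
$$

For some $S$, every schedule in the list therefore has value greater than $\ell+5/4$. The ratio exceeds $1+1/(4\ell+4)$, and $4\ell+4\le32\ln(2q)+8$. □

With at most $q$ applications, a complete tree achieves a ratio below $1+1/\lfloor\log_2(q+1)\rfloor$. The best plan with $q\ge2$ words thus has ratio $1+\Theta(1/\log q)$.

## 4. Concluding remarks

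For two machines, the benefit of altering $d$ jobs is now known exactly. Branching on the fractional job attains it in linear time for fixed $d$. Trying all sets of $d$ jobs, with all possible changes to their processing times, gives no better guarantee. When $m$ is part of the input, Theorem 2 shows that the change of relaxation in [8] is necessary: unless P = NP, no polynomial algorithm that keeps Potts's partial schedule attains a ratio of 2.

Three questions remain. First, for fixed $m\ge3$, Theorem 1 places $d(\varrho(m,d)-1)$ asymptotically between $m-1$ and $m$, and we have not determined the constant. Second, the lower bound for $m\ge3$ covers the fixing of jobs, but not arbitrary changes to their processing times. Third, Theorem 4 concerns plans chosen in advance. A rule that selects its branches from the data is still subject to the depth bound of Theorem 3, but it may need far fewer applications.

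## References

[1] Y. Azar, D. Panigrahi and O. Vardi, Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan, arXiv:2612.30711 (2026).

[2] K.I. Encz, M. Mastrolilli and E. Vercesi, Branch-and-bound algorithms as polynomial-time approximation schemes, arXiv:2504.15885 (2025); preliminary version in Proc. ICALP 2025.

[3] T. Gonzalez, E.L. Lawler and S. Sahni, Optimal preemptive scheduling of two unrelated processors, ORSA J. Comput. 2 (1990) 219–224.

[4] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[5] E. Horowitz and S. Sahni, Exact and approximate algorithms for scheduling nonidentical processors, J. Assoc. Comput. Mach. 23 (1976) 317–327.

[6] K. Jansen and L. Porkolab, Improved approximation schemes for scheduling unrelated parallel machines, Math. Oper. Res. 26 (2001) 324–338.

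[7] R.G. Jeroslow, Trivial integer programs unsolvable by branch-and-bound, Math. Programming 6 (1974) 105–109.

[8] J.K. Lenstra, D.B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, Math. Programming 46 (1990) 259–271.

[9] C.N. Potts, Analysis of a linear programming heuristic for scheduling unrelated parallel machines, Discrete Appl. Math. 10 (1985) 155–164.

[10] E.V. Shchepin and N. Vakhania, An optimal rounding gives a better approximation for scheduling unrelated machines, Oper. Res. Lett. 33 (2005) 127–133.
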